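# Correct Beliefs and Cooperation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Members of a group may contribute to a common good because they expect others to follow their example. We ask whether that expectation can be true in the model of Huberman and Glance. We consider $n$ identical agents who share one rule and act on a single current, private, Gaussian reading of the number of defectors, with variance proportional to $n$. We prove that correct beliefs, whatever their shape, sustain on average only a bounded number of cooperators. The bound is uniform in $n$ and over all horizons of at least one reevaluation time. It is attained, up to a constant, through rare bursts of unanimous cooperation. These require a horizon exponential in $n^2$, whose exponent we determine.

## 1. Introduction

A person who recycles, joins a union or supports a radio station gets back very little of what he gives. His contribution may still be in his interest if it encourages others to contribute later. Explanations of this kind rest on a belief about influence, and that influence is itself produced by people who act on the same belief.

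Huberman and Glance [1], extending their earlier work [2], describe such beliefs by an expectation function, which states how much influence an agent thinks he has at each perceived level of cooperation. They distinguish five classes of these functions and study two, the bandwagon and the opportunistic. In both, the largest group that can cooperate grows linearly with the agents' horizon. The expectation function is an input to their theory, and is not compared with the influence that an agent has in the resulting dynamics.

Here we make the comparison and ask how much cooperation is left when beliefs are correct. We keep asynchronous decisions based on a single noisy reading, work in the Gaussian approximation used in [1], and set the delay to zero. The shape of the beliefs is unrestricted.

We find that patience no longer compensates for size. The largest possible fraction of cooperators, over all correct beliefs and all horizons of at least one reevaluation time, is of order $1/n$. A bandwagon rule reaches this order, but only at an enormously long horizon.

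Section 2 reviews earlier work and presents the model. Section 3 defines correct beliefs, states the result and computes the true value of a contribution. Section 4 shows that correct beliefs exclude lasting mixtures of cooperators and defectors. Section 5 analyzes the unanimous bursts that remain.

## 2. Social Dilemmas

It is well known that noise hides an individual in a crowd. Green [3], Sabourian [4], and Al-Najjar and Smorodinsky [5] showed that play in large, noisily monitored repeated games becomes myopic at a fixed discount factor. Pai, Roth and Ullman [6] gave bounds that cover private signals and weaken in proportion to the horizon. Sugaya and Wolitzky [7], whose question is closest to ours, let size and patience grow together. They show that cooperation fails when the information available per capita is small compared with the discount rate, and find much more severe restrictions for public equilibria with collective incentives.

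These results allow strategies with memory, which we do not, but they limit the patience of the players. Impossibility results that survive great patience have drawn on other ingredients, such as public Gaussian signals with very frequent moves [8] or committed defectors [9]. Our agents have no public signal and none is committed. We also let their horizon grow arbitrarily fast with the size of the group.

### *The group and its readings*

Each of $n$ agents either cooperates ($k_i=1$) or defects ($k_i=0$). When a fraction $f$ cooperates, agent $i$ receives expected utility at the rate

$$U_i=bf-ck_i,\qquad b>c>0. \tag{1}$$

Agents reevaluate their choices at independent Poisson times of rate $\alpha$, and discount with horizon $H$. We measure time in units of $1/\alpha$, so that the discount rate is $r=1/(\alpha H)$. We assume $0<r\le1$.

In [1] each action is registered correctly with probability $p$. This rescales the expected benefit, which we absorb into $b$. It also gives the unbiased count of defectors a variance of about $vn$ in every state, where $v=p(1-p)/(2p-1)^2$. We fix $v>0$ and take the Gaussian approximation as exact. Put

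$$\sigma=\sqrt{vn},\qquad N=n-1,\qquad x_j=j/\sigma,\qquad X=N/\sigma .$$

An agent who reevaluates while $j$ of the others defect obtains the *reading* $y=x_j+Z$, where $Z$ is a fresh standard normal variable. We write $\varphi$ and $\Phi$ for its density and distribution function.

## 3. Expectations and Their Accuracy

An expectation function affects behavior only through the *rule* that it induces, namely the probability of defecting at each reading. Bandwagon agents cooperate on a half-line of readings, and opportunistic agents on a bounded interval. We allow any measurable rule, common to all agents.

Let $\Delta_j$ be the true discounted gain from cooperating rather than defecting now, when $j$ others defect and everyone, including the agent himself, follows the rule afterwards. Let $\nu_j$ be the stationary probability that $j$ others defect. The rule is *correct* if, at almost every reading, it cooperates when $\sum_j\nu_j\varphi(x_j-y)\Delta_j$ is positive and defects when this sum is negative. Thus a belief need only get the sign of the expected gain right. This is the usual kind of consistency requirement for a decision-maker without recall [10].

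Our result concerns $m$, the stationary mean of the fraction cooperating.

**Theorem.** *Fix $b>c>0$ and $v>0$. There are constants $C,\varepsilon>0$ for which the following statements hold.*

*(a) For all large $n$ and every $H\ge1/\alpha$, every correct rule has $m\le C/n$.*

*(b) For every large $n$, there are a horizon and a correct bandwagon rule with $m\ge\varepsilon/n$.*

*(c) Fix $A>0$. Along any sequence of horizons $H\ge1/\alpha$ and correct rules with $n\to\infty$ and $m\ge n^{-A}$, the agents eventually cooperate on a single interval or half-line of readings. The probability of unanimous cooperation is $(1-o(1))m$, and*

$$\log(\alpha H)=(1+o(1))\,\frac{n^2}{48v}.$$

Always defecting is correct and has $m=0$. Always cooperating is incorrect once $n>b/c$. We set these two rules aside.

Below, limits are taken as $n\to\infty$ along an arbitrary sequence, and we pass to subsequences freely. The constants $C$ and $\varepsilon$ may change from line to line, and $\lesssim$ and $\asymp$ hide constant factors. We put $\ell=\log n$ and write "polylog" for a quantity bounded by a power of $\ell$.

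### *The true value of a contribution*

Let $\gamma(x)$ be the probability of defecting at the reading $x+Z$. Put $\rho=1-\gamma$, $\gamma_j=\gamma(x_j)$ and $\rho_j=\rho(x_j)$. We use three standard Gaussian facts.

- **(G1)** For $y'>y$, the ratio $\varphi(x-y')/\varphi(x-y)$ increases with $x$. Hence so does the share of $\gamma(x)$ supplied by the readings above any given level.
- **(G2)** Both $\log\gamma+x^2/2$ and $\log\rho+x^2/2$ are convex. Hence $\varphi(x-y)/\gamma(x)$ and $\varphi(x-y)/\rho(x)$ are log-concave in $x$.
- **(G3)** The function $z=\Phi^{-1}(\gamma)$ is 1-Lipschitz, by the Neyman–Pearson lemma.

The total number $J$ of defectors rises at rate $(n-J)\gamma_J$ and falls at rate $J\rho_{J-1}$. By detailed balance, its stationary law $\pi$ satisfies

$$\pi_j(n-j)=n\nu_j\rho_j,\qquad \pi_{j+1}(j+1)=n\nu_j\gamma_j. \tag{2}$$

With $q_j=\nu_j\gamma_j\rho_j$, this gives

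$$\frac{\nu_{j+1}}{\nu_j}=\frac{N-j}{j+1}\,\frac{\gamma_j}{\rho_{j+1}},\qquad \frac{q_{j+1}}{q_j}=\frac{N-j}{j+1}\,\frac{\gamma_{j+1}}{\rho_j}. \tag{3}$$

Write $U_i=(b-c)f-\frac cn\sum_l(k_i-k_l)$. Let $W_J$ be the discounted expectation of $f$ starting from $J$. It decreases with $J$, since birth–death chains are stochastically monotone.

By symmetry, $k_i-k_l$ has mean zero once the two agents agree. While they disagree, agreement comes at rate $\gamma_J+\rho_{J-1}=1+O(1/\sigma)$. The discounted expectation of $k_i-k_l$ is therefore $(k_i-k_l)(1+O(1/\sigma))/(1+r)$, and

$$\Delta_j=(b-c)(W_j-W_{j+1})-\frac{c\,\kappa_j}{1+r},\qquad \kappa_j=1+O(1/\sigma). \tag{4}$$

Define

$$\theta=(1+r)(b-c)/c,\qquad B_j=\theta q_j(W_j-W_{j+1})\ge0,\qquad \mu_j=B_j/(\gamma_j\rho_j).$$

The expected gain at the reading $y$ has the sign of

$$G(y)=\sum_j(\mu_j-\kappa_j\nu_j)\varphi(x_j-y)=\sum_j(B_j-\kappa_jq_j)\frac{\varphi(x_j-y)}{\gamma_j\rho_j}. \tag{5}$$

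We call the two parts of this sum the *benefit* and the *cost*.

Multiply the backward equation for $W_J$ by $\pi_J$ and use Eq. 2. With $B_{-1}=B_n=0$, and since $0\le rW_J\le1$, we obtain

$$B_J-B_{J-1}=\frac\theta n\,\pi_J\Big(1-\frac Jn-rW_J\Big)\ \ge\ -\frac\theta n\,\nu_{J-1}\gamma_{J-1}. \tag{6}$$

For $1\le J\le N$, Eq. 2 also gives

$$q_{J-1}+q_J=\frac{\pi_J}{n}\big(J\rho_{J-1}+(n-J)\gamma_J\big)\ge\frac{\pi_JJ(n-J)}{2n^2}, \tag{7}$$

and consequently

$$-\frac{2\theta}{n-J}(q_{J-1}+q_J)\le B_J-B_{J-1}\le\frac{2\theta}{J}(q_{J-1}+q_J). \tag{8}$$

The agents cannot be indifferent at all readings. If $G\equiv0$, then $B_j=\kappa_jq_j$ for every $j$. For $n^{1/4}\le j\le2n^{1/4}$, Eq. 8 then gives $q_{j+1}/q_j\to1$, and Eq. 3 gives $\gamma_j\sim j/n$. Thus $\gamma$ doubles over a distance $O(n^{-1/4})$ while $z=O(\sqrt\ell)$, contrary to (G3).

Since $e^{y^2/2}G(y)$ is a polynomial in $e^{y/\sigma}$, it has finitely many zeros. A correct rule therefore cooperates on $\mathcal C=\{G>0\}$ and defects on $\mathcal D=\{G<0\}$, both of which are finite unions of intervals.

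## 4. Theory

We now show that under a correct rule the group is almost always unanimous. The difficult case is a finely oscillating belief, which might let the group drift among many shallow wells and make each choice echo for a long time.

### *Barriers*

**Lemma 1.** *For a correct rule, $\mu_j\le n^C$ for all $j$.*

*Proof.* If $\gamma_j\ge1/2$, then $\mathcal D$ meets $[x_j-1,x_j+1]$, and Eq. 5 gives $\mu_j\lesssim1$. It remains to exclude $\gamma_j\le n^{-M}B$, where $B=B_j$ and $M$ is a large constant.

Define $L$ by $e^{-L^2/2}=B/10$. Since $B\le\theta/n$, we have $L\ge\sqrt\ell$. By Eq. 6 and $B_n=0$, there is a first $j'>j$ with $\nu_{j'}\ge B/n^3$, and $B_i\ge B/2$ for $j\le i\le j'$. At a reading in $[x_j+L,\,x_{j'}-L]$, the nearest state supplies a benefit above $B/2$, while the total cost is below $B/10$. All such readings lie in $\mathcal C$.

We sum the bound $\log(\nu_{i+1}/\nu_i)\le\log(n\gamma_i/\rho_{i+1})$ from $j$ to $j'$, over three stretches.

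The first is $[x_j,x_j+L]$, where $\rho\ge1/3$. Put $L_1^2=L^2+2M\ell$. Splitting the readings at $x_j+L_1$ and using (G1) gives $\gamma(x_j+\delta)\le11e^{-(L_1-\delta)^2/2}$. If $L>2X$, then $\nu$ only falls after $j$ and $j'$ cannot exist. Hence $L\lesssim\sigma$. The stretch contributes at most

$$-\sigma L^3/6-\sigma LM\ell/2+O(\sigma L\ell).$$

The bounds on its terms increase, so their partial sums are convex. The first and last of these sums are below $\log(B/n^3)$, so $j'$ lies beyond the stretch.

The second stretch ends at $\hat y=\max(x_j+L,\,x_{j'}-L)$. On it,

$$\gamma(x)\le10n^{-M}e^{-(x-x_j-L)^2/2}+\Phi(x-\hat y). \tag{9}$$

Positive terms occur only within $O(\sqrt\ell)$ of $\hat y$, and they total $O(\sigma\ell^{3/2})$.

The third stretch has length at most $L$. On it $z(x)\le x-\hat y+1/\sigma$, by Eq. 9 and (G3). It contributes at most $\sigma L^3/6+O(\sigma L\ell)$.

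For large $M$ the total is below $-\sigma L\ell$. This contradicts $\nu_{j'}\ge B/n^3$. ∎

### *Wells*

Put $R=\ell^5$.

**Lemma 2.** *For a correct rule and large $n$, some state with $R\le x_j\le R^4$ has $B_j\le e^{-R}$.*

*Proof.* Suppose not. We will find a long gap between wells of the stationary law, and show that each such gap forces another, until the gaps become impossibly large.

**Heavy points.** By Lemma 1, $\gamma\rho\ge e^{-2R}$ on $[R,R^4]$. By (G3), the functions $\log\gamma$ and $\log\rho$ are then polylog on $[0,R^5]$, and so are their first two derivatives. Sums over states may therefore be compared with $\sigma$ times the corresponding integrals.

Call a point $x_j\le R^4$ *heavy* if $q_j\ge e^{-\sqrt\sigma}$. The other states in this range have total $\nu$-mass, and total effect on $B$, at most $e^{-\sqrt\sigma/2}$. By Eq. 6, the $\nu$-mass of $[0,R+1]$ is at least $e^{-R}$. Hence this interval contains a heavy point, and the cost at any $|y|\le R^4$ is at least $e^{-\rm polylog}$. States that are not heavy are negligible on this scale.

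Every interval of length $R$ in $[R,R^4]$ contains a heavy point. Otherwise its middle third lies in $\mathcal C$ by Eq. 5, and $\gamma\le2\Phi(-R/6)<e^{-2R}$ at its center.

Put $g=X\gamma$ and $u=\log(g/(x\rho))$. On $[\sigma^{-1/4},R^4]$, Eq. 3 reads $\log(q_{j+1}/q_j)=u(x_j)+O(\sigma^{-1/2})$. Since $q\le1$, for heavy $s$ and any $x$ in this range the oriented integral satisfies

$$\int_s^xu\le\sigma^{-1/3}. \tag{10}$$

For heavy $s\in[\sigma^{-1/20},R^4-1]$, Taylor expansion at $x=s\pm\sigma^{-1/8}$ gives

$$g(s)=(1+o(1))s,\qquad s\,(\log g)'(s)\le1+o(1). \tag{11}$$

For smaller heavy $s$, we have $g\le12/\ell$ somewhere on $[s,2/\ell]$, since otherwise $q$ would double at each of these states. So $g(s)=o(1)$ by (G3). In both cases $\gamma(s)\le n^{-1/3}$.

**Residual lengths.** The *residual length* of a positive function $F$ at $x_j$ is $\sigma^{-1}\sum_{i\ge j}F(x_i)/F(x_j)$. It decreases with $j$ when $F$ is log-concave.

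Let $V=\psi/(\gamma\rho)=\psi/\gamma+\psi/\rho$. Suppose both terms are positive and log-concave from $x_{j_0}$ on, with residual length at most $x_{j_0}/(100\theta)$ there. Eq. 8 gives $B_i\le B_{j_0}+4\theta\sum_{j_0\le j\le i}q_j/j$. Exchanging sums, we obtain

$$\sum_{j\ge j_0}B_jV_j\le B_{j_0}\sum_{j\ge j_0}V_j+\frac1{10}\sum_{j\ge j_0}q_jV_j. \tag{12}$$

Fix a large constant $K$, and put $w_y(x)=\varphi(x-y)/\gamma(x)$. Let $\xi(y)$ be the largest $x$ with $w_y(x)\ge e^{-K}\max_{[0,x]}w_y$. By (G1), $\xi$ increases with $y$. By (G2), $w_y$ decays beyond $\xi(y)$ at an exponential rate of at least $K/\xi(y)$, and

$$\gamma(x)\le e^K\gamma(x')\,\frac{\varphi(x-y)}{\varphi(x'-y)}\qquad(0\le x'\le x\le\xi(y)). \tag{13}$$

In particular, $\xi(y)\le\max(y,R)+R$ for the readings used below.

For heavy $s$, we have $w_s(x')\le e^2w_s(x)$ when $0\le x'\le x\le s$. This follows from Eq. 11 and (G2), or from the derivative bounds if $s<\sigma^{-1/20}$. Hence $\beta(s)=\xi(s)-s$ is nonnegative. By Eqs. 11 and 13, the heavy points in $[s,\xi(s)]$ lie within $O(1)$ of $s$.

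**One gap forces another.** Let $s<s'$ be consecutive heavy points with $s\le R^3$. Write $\xi=\xi(s)$ and $\beta=\beta(s)$, and assume

$$s'-s\to\infty,\qquad(1+\xi)^2e^{-\beta^2}=O(1). \tag{14}$$

We claim that there is $a\to\infty$ with

$$a\ge1.4\beta,\qquad s'-s\le2.1a,\qquad\beta(s')\ge\min(0.8a,\,s'^{1/3}). \tag{15}$$

Let $\xi_1$ be the first point from $\xi$ on at which the readings below $\xi$ supply at most 1% of $\gamma$. On $[\xi,\xi_1]$ we have $\gamma(x)\le100\gamma(\xi)e^{-(x-\xi)^2/2}$. With Eq. 13, this gives $g(x)\lesssim(1+s)e^{-(x-s)^2/4}$ on $[s,\xi_1]$, so $\xi_1<s'$.

Put $a=s'-\xi_1$ and $E=\beta^2+(\xi_1-\xi)^2$. Since $z<0$ at $\xi_1$ and at $s'$, (G3) gives

$$\int_{\xi_1}^{s'}\log(1/\rho)\le a^3/24+O(a\log(2+a)). \tag{16}$$

If $E$ is bounded, then $a\to\infty$ and the first two claims are immediate. If $E\to\infty$, then $u(\xi_1)\le-E/2+O(1)$ and $u(s')=o(1)$, so $1/a$ is polylog. By (G2), $\log(g/x)$ exceeds its chord by at most $(x-\xi_1)(s'-x)/2$. Eq. 10 now yields

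$$0\le-Ea/4+a^3/12+a^3/24+O(a\log(2+a)).$$

Thus $a^2\ge(2-o(1))E$, and again the first two claims follow.

We next bound the cost due to states at or below $s$. Let $B$ be the value of $B_j$ inside the gap, where it is constant up to a negligible error. As $\gamma(s)\le n^{-1/3}$, some reading in $[s-n^{-1/4},s]$ has $G>0$. Its weights $V_j$ agree with those of the reading $s$, up to a factor $1+o(1)$, on $[0,R^4]$.

Eq. 12 applies from $\xi+C$ on, since the two residual lengths are at most $\xi/K+o(1)$ and $1+o(1)$. For $x_j\le s$, Eq. 8 gives $B_j\le B+(5\theta/n)\sum_{x_j\le x_i\le s}q_i$, up to a negligible error. On $[0,s]$ the weights increase up to a constant factor, and $\sigma(1+s)=o(n)$. The excess over $B$ therefore contributes only $o(1)$ times the cost. We conclude that

$$\sum_{x_j\le R^4}\nu_j\varphi(x_j-s)\lesssim\sigma B(1+\xi)\,w_s(\xi).$$

In particular $B\ge e^{-\rm polylog}$, so $B_j=(1+o(1))B$ in the gap. By (G1), for every $y\ge\xi$,

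$$\sum_{x_j\le s}\nu_j\varphi(x_j-y)\lesssim\sigma B(1+\xi)e^{-\beta^2}w_y(\xi). \tag{17}$$

Put $x^\dagger=\xi_1+\sqrt a$. Let $I=(y_1,y_2)$ be a component of $\mathcal D\cap(\xi,\infty)$ whose closure contains a 2% quantile of $x^\dagger+Z$, conditioned to lie in $\mathcal D$. Let $\gamma_I(x)=\Pr(x+Z\in I)$ and $Q=\gamma_I/\gamma$. By (G1),

$$Q(x)\ge0.02\,Q(x')\ \ (x'\le x\le x^\dagger),\qquad Q(x)\le Q(x')/0.98\ \ (x^\dagger\le x'\le x). \tag{18}$$

Also $\gamma(x)\le2\gamma(s')\varphi(x-y_1)/\varphi(s'-y_1)$ on $[x^\dagger,s']$. Inserting this and Eq. 16 into Eq. 10 gives $s'-y_1\ge(1/4-o(1))a$. Hence $y_1\le s'-a/5$. Since $\gamma(s')$ is small, $y_2\le s'-2$.

Put $t=y_2-y_1$, $\bar x=s'-a/100$, and

$$\psi(x)=\varphi(x-y_1)\big(e^{t(x-\bar x)}-1\big).$$

This is a positive multiple of $\varphi(x-y_2)$, minus $\varphi(x-y_1)$. Since $G(y_1)\le0=G(y_2)$,

$$\sum_j(B_j-\kappa_jq_j)\Big(\frac\psi\gamma+\frac\psi\rho\Big)(x_j)\ge0. \tag{19}$$

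Suppose the last claim in Eq. 15 fails. Then $\xi(y_2)<s'+\min(0.8a,\,s'^{1/3})$. The ratio $\varphi(x-y_2)/\gamma_I(x)$ increases, so Eq. 18 gives $w_{y_2}(x^\dagger)\ge0.02\max_{[0,x^\dagger]}w_{y_2}$. Consequently $w_{y_2}$ decays beyond $\xi(y_2)$ at rate at least $K/(4a)$. Four estimates now contradict Eq. 19.

*(i) The states at or below $s$.* Put $\lambda=1-e^{-t(\bar x-\xi)}$. By Eqs. 14 and 17, these states add $O(\sigma B\lambda w_{y_1}(\xi))$ to the sum.

For any fixed $T$, on $[\xi,\xi+T]$ the function

$$\frac{\varphi(x-y_1)}{\gamma_I(x)}=\Big(\int_0^te^{\delta(x-y_1)-\delta^2/2}\,d\delta\Big)^{-1}$$

varies by at most an absolute constant factor. Indeed, either $t\le n^{-1/5}$, or else $y_1\ge\xi+3T$ because $\gamma\le n^{-1/4}$ near $\xi$. By Eq. 18, the terms $B_j\psi/\gamma$ on this interval total at most $-\varepsilon T\sigma B\lambda w_{y_1}(\xi)$. For large $T$ they outweigh the states at or below $s$.

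*(ii) The integral of $\psi/\gamma$ over $[x^\dagger,\infty)$ is negative.* Put $h=\psi/\gamma_I$. Then $|h|$ decreases on $x<\bar x$. Let $M_I(x)$ be the mean of $x+Z$ conditioned to lie in $I$. Its graph is increasing and symmetric about the midpoint of $I$, which lies below $\bar x$. Therefore

$$\frac{h(\bar x+\delta)}{|h(\bar x-\delta)|}=\exp\Big(t\delta-\int_{\bar x-\delta}^{\bar x+\delta}(M_I-y_1)\Big)\le1 .$$

Put $a'=\bar x-x^\dagger$ and $P=\int_{x^\dagger}^{\bar x}Q|h|$. By Eq. 18 and reflection, the integral of $Qh$ over $[\bar x,\bar x+0.9a']$ is at most $0.93P$. Its value at the right endpoint is at most $11P/a'$. That endpoint exceeds $s'+0.8a$, so beyond it $\psi/\gamma$ decays at rate at least $K/(4a)-2/a$. For large $K$ the tail is below $0.01P$. The whole integral is at most $-0.06P$.

*(iii) The integral of $\psi/\rho$ over $[\xi,\infty)$ is negative.* The interval $[y_1,y_1+1]$ contributes at most $-\varepsilon\min(1,ta)$. On $[\bar x,s']$ we have $\rho\ge\Phi(-a/100)$ and

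$$\psi\le\min(1,ta)\,\varphi(0.19a)\,e^{(a/100)^2/2}.$$

Beyond $s'$, the function $\varphi(x-y_2)/\rho$ decays at rate at least 1. The positive part of the integral is thus $O(e^{-\varepsilon a^2}\min(1,ta))$.

*(iv) Eq. 12 applies from the state preceding $s'$.* Both $\psi/\gamma$ and $\psi/\rho$ are log-concave beyond $\bar x$, and the second has bounded residual length. For $x\ge s'$, we have $\varphi(x-y_2)/\gamma_I(x)\asymp\max(1/t,\,x-y_2)$. Eq. 18 then gives $w_{y_2}(x)\le C(1+x-s')\,w_{y_2}(s')$.

Combine this with the decay beyond $\xi(y_2)$, whose rate is at least $K/s'^{1/3}$ if the mode of $w_{y_2}$ exceeds $s'$. The remaining factor in $\psi/\gamma$ grows by at most $100(x-\bar x)/a$. The residual length of $\psi/\gamma$ is therefore at most $C(s'^{2/3}+a/K)$, with $C$ independent of $K$. As $a\le s'$, this is small enough.

By (iv), replacing $B_j$ by $B$ from $s'$ on and dropping the cost there can only increase the sum in Eq. 19. By (i)–(iii), the result is negative. This proves Eq. 15.

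**The first gap.** Let $s_1$ be the first heavy point. If $s_1\to0$, then $g(s_1)\to0$.

Otherwise we may take $s_1$ bounded below. Let $y$ be the first point of the closure of $\mathcal C$ in $[s_1-R,\infty)$. Since $\gamma(s_1)\le n^{-1/3}$, we have $s_1-y\gtrsim\sqrt\ell$. Adding all readings below $s_1-R$ to $\mathcal D$ changes $\gamma$ on $[s_1,\infty)$ by less than a factor 2. By (G1) and the usual bounds on the Mills ratio,

$$w_y(x)\le C(1+x-s_1)\,w_y(s_1)\qquad(x\ge s_1).$$

With $\beta'=\max(\xi(y)-s_1,0)$, the residual length of $w_y$ at $s_1$ is at most $C\beta'(1+\beta')+(s_1+\beta')/K+o(1)$. That of $\varphi(x-y)/\rho$ is $o(1)$.

Now $B_j$ is negligible before $s_1$, so Eq. 12, if it applied, would give $G(y)<0$. We conclude that $\beta'\gtrsim\min(s_1,\sqrt{s_1})$.

If $s_1\to\infty$, it follows that $\beta(s_1)\gtrsim\sqrt{s_1}$. The last heavy point $s\le\xi(s_1)$ then satisfies Eq. 14, as well as

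$$40\beta(s)\ge(1+s)^{1/3}. \tag{20}$$

If $s_1$ has a finite positive limit, Eq. 13 gives $g(s_1+\varepsilon)\to0$. So whenever $s_1$ is bounded, $g(x')\to0$ at some bounded $x'\ge s_1$. At a bounded heavy point beyond $x'+1$, (G2) would force $(\log g)'\to\infty$, contrary to Eq. 11. The last heavy point $s\le x'+1$ therefore satisfies Eq. 14.

**Iteration.** Replace $s$ by the last heavy point $s''\le\xi(s')$. Then $s''-s'=O(1)$. Both $\beta(s'')$ and the gap following $s''$ are at least $\beta(s')-O(1)$.

By Eq. 15, either $\beta(s'')\ge s''^{1/3}/2$, or else $\beta(s'')\ge0.79a\ge\beta(s)+0.07a$ while $s''-s\le2.2a$. Hence $s''$ satisfies Eq. 20 whenever $s$ is bounded or satisfies it. Eq. 14 then holds uniformly at all later steps.

We eventually reach $s\in(R^3,R^3+2R]$ with $\beta(s)\ge R/40$. Eq. 13 gives $\gamma(s+R/40)\le e^{K-R^2/3200}<e^{-2R}$, a contradiction. ∎

### *Mixed states*

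One state with negligible $B_j$ is enough to eliminate all mixtures.

**Lemma 3.** *For a correct rule and large $n$, all $q_j$ and $B_j$ are at most $e^{-\ell^4/5}$.*

*Proof.* Put $k=\lceil\ell^2\rceil$ and $\delta=\pi/(2k)$, and define

$$\eta(y)=\mathbf 1_{\mathcal C}(y)\Pr(y+2\delta Z\in\mathcal D),\qquad\psi(x)=\mathbb E\,\eta(x+Z).$$

We claim that

$$\big(\gamma\rho-2k\Phi(-k)\big)/k\ \lesssim\ \psi\ \lesssim\ \gamma\rho+e^{-k^2/3}. \tag{21}$$

For the upper bound, note that $\psi\le\rho$. Also, the centered normal densities of variances $1+4\delta^2$ and $1$ are comparable on $[-k,k]$, so $\psi\lesssim\gamma+e^{-k^2/3}$.

The lower bound uses the rotation argument of Kindler and O'Donnell [11]. With $Z'$ an independent copy of $Z$, let $Y_i=x+Z\cos i\delta+Z'\sin i\delta$. Consecutive pairs have the same law, so

$$\gamma\rho=\Pr(Y_0\in\mathcal C,\,Y_k\in\mathcal D)\le k\Pr(Y_0\in\mathcal C,\,Y_1\in\mathcal D).$$

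Given $Y_0=y$ with $|y-x|\le k$, the variable $Y_1$ is normal, with standard deviation $\sin\delta$ and mean within $\delta$ of $y$. Its density is at most a constant times that of $y+2\delta Z$. This proves Eq. 21.

Let $j_0$ be the state supplied by Lemma 2, and let $M$ be a large constant. Put $\chi(x)=1$ for $x\le x_{j_0}$ and $\chi(x)=(x_{j_0}/x)^{Mk}$ beyond. Since $x_{j_0}\ge\ell^5$, we have $|(\log\chi)'|\le1/k$. The inequality $\int\chi\eta\,G\ge0$, with Eq. 21 and Lemma 1, gives

$$\sum_j\chi_jq_j\le Ck\sum_j\chi_jB_j+n^Ce^{-k^2/3},$$

where $C$ does not depend on $M$. Summing Eq. 8 in both directions from $j_0$ gives

$$\sum_j\chi_jB_j\le ne^{-R}+\Big(\frac{8\theta}{Mk}+\frac{5\theta j_0}{n}\Big)\sum_j\chi_jq_j .$$

For large $M$, the two inequalities imply $\sum\chi_jq_j\le n^Ce^{-k^2/3}$. As $\chi_j\ge n^{-Mk}$, we get $q_j\le e^{-\ell^4/4}$. Eq. 8 then bounds $B_j$. ∎

By Eq. 7, it follows that $m-\pi_0$ is smaller than every power of $1/n$.

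## 5. Bursts of Cooperation

### *Two wells*

To prove parts (a) and (c), we may now assume $\pi_0\ge n^{-A}$ for a fixed $A$. Then $\gamma_0=q_0/\pi_0$ is so small that $\gamma\le e^{-\ell^4/10}$ on $[0,\ell]$. Put $B=B_1$. By Eqs. 3 and 8, $B_0\le B+Cq_0/n$, and $B_j=B+o(q_0/n)$ for $0<x_j\le\ell$.

Let $y_-=\inf\mathcal C$. If $y_-=-\infty$, letting $y\to-\infty$ in Eq. 5 gives $q_0\lesssim B$.

Otherwise $y_-\le-\ell^2/2$ and $G(y_-)=0$. By Lemma 1, the benefit at $y_-$ from states beyond $\ell$ is at most $n^Ce^{-\ell^2/2}\varphi(y_-)$. This is negligible beside the cost from state 0. Hence

$$q_0\lesssim BS,\qquad S=\sum_{x_j\le\ell}\frac{w_{y_-}(x_j)}{w_{y_-}(0)}. \tag{22}$$

Each term of $S$ is at most 2, by (G1) and the Mills ratio. We set $S=1$ when $y_-=-\infty$. In both cases $\gamma_0\le n^CB$, so $\gamma_1\le B^{1-o(1)}$ and $q_1\le B^{2-o(1)}$.

Repeat the computation of Lemma 1 from $j=1$, with $n^{-M}$ replaced by $B^{-o(1)}$. Now $L\gtrsim\ell^2$. If the second and third stretches have lengths $L_2$ and $L_3\le L$, the total is at most

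$$\sigma\Big(-\frac{L^3}6-\frac{L_2^3}{24}+\frac{L_3^3}6+o\big(L^2(L+L_2)\big)\Big).$$

It must also be at least $\log(B/n^3)=-o(\sigma L^3)$. Hence $L_2=o(L)$ and $L_3\sim L$. Moreover $z(x_{j'})\sim L$, since otherwise (G3), applied backwards from $x_{j'}$, would lower the third contribution by a fixed fraction.

Thus $\rho\le B^{1-o(1)}$ near $j'$. Two more steps would make $\nu$ exceed 1, so $j'\ge N-1$ and $X\sim2L$. Eq. 3 gives $q_{N-1}\le B^{2-o(1)}$. For all $0<j<N$, we therefore have $q_j\le B/n^3$ and $B_j\sim B$.

All coefficients in Eq. 5 are now positive, except possibly the first and the last. By Descartes' rule of signs, $\mathcal C$ is an interval $(y_-,y_+)$. Since $\gamma_0,\rho_N\le B^{1-o(1)}$,

$$y_+=(\tfrac12+o(1))X,\qquad y_-\le-(\tfrac12-o(1))X. \tag{23}$$

### *The weight of the cooperative well*

Put $\Lambda=\gamma_0/\Phi(-y_+)\ge1$, so that $\log\Lambda=o(n)$. The $j$th term of $S$ is at most $\Lambda e^{-\varepsilon j}$. Hence $S\lesssim1+\log\Lambda$.

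At the reading $y_+$, each state with $x_j\ge y_+$ has weight $\varphi(x_j-y_+)/\rho_j\ge x_j-y_+$. The interior states thus supply a net benefit of order at least $nXB$. The two end states supply a cost of order at most $X(q_0+q_N)$.

Since $G(y_+)=0$, and $q_0=o(nB)$ by Eq. 22, we obtain $q_N\gtrsim nB\gtrsim nq_0/S$. This is the source of the factor $n$: an agent at the threshold is pivotal in order $n$ different states. It follows that

$$\frac{\nu_0}{\nu_N}\lesssim\frac1n\,\frac{1+\log\Lambda}{\Lambda}\,e^T,\qquad T=\log\frac{\Phi(y_+-X)}{\Phi(-y_+)}=o(n). \tag{24}$$

If $T\le1$ or $\log\Lambda\ge2T$, this gives $\nu_0\lesssim1/n$. To exclude the remaining case, we use Eq. 3 in the form

$$\frac{\nu_N}{\nu_0}=\prod_{j=0}^{N-1}\frac{\gamma_j}{\rho_{N-j}}. \tag{25}$$

Here $\gamma_j\le(1+\Lambda e^{-\varepsilon j})\,\Phi(x_j-y_+)$ and $\rho_{N-j}\ge(1-e^{-\varepsilon n})\,\Phi(x_j+y_+-X)$. For $T>1$, the ratio of the first $\Phi$ to the second is at most 1 for all $j$, and at most $e^{-\varepsilon T}$ for $j\le N/4$. If also $\log\Lambda<2T$, then

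$$\log(\nu_N/\nu_0)\le-\varepsilon nT+CT^2 .$$

Eq. 24 bounds the same quantity below by $-T-C$. Since $T=o(n)$, this is impossible. Thus $\pi_0\le\nu_0\lesssim1/n$, which proves part (a).

### *The horizon*

Apply Eq. 6 at $J=0$ and $J=n$. With Lemma 3, it shows that $rW_0\to1$ and $rW_n\to0$. Therefore

$$\frac1r\sim W_0-W_n=\sum_j\frac{B_j}{\theta q_j}.$$

As $B=e^{-O(n)}$, we get $\log(1/r)=-\log\min_jq_j+O(n)$. By Eqs. 3 and 23,

$$-\log\min_jq_j\sim\sigma\int_0^{X/2}\frac{(X/2-x)^2}{2}\,dx=\frac{\sigma X^3}{48}\sim\frac{n^2}{48v}.$$

This completes part (c).

### *A correct bandwagon*

Consider the rule that cooperates when $y<y_+$. By Eq. 25, the ratio $\nu_0/\nu_N$ equals 1 at $y_+=X/2$, and is at most $e^{-\varepsilon n}$ at $y_+=X/2-1/X$. Choose $y_+$ between these values so that $\nu_0/\nu_N=\delta/n$, where $\delta$ is a small constant.

Then $\gamma_0\asymp\rho_N$, so $q_0\asymp\delta q_N/n$. By Eq. 3, the states $0<j<N$ have exponentially small $\nu_j$ and satisfy $q_j\le e^{-\varepsilon n}q_0$. Hence $m\sim\delta/n$. None of these quantities depends on $r$.

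Eqs. 5–8 hold for this rule whether or not it is correct. With $B=B_1$, they give

$$B_j=B+o(q_0)\ \ (0<j<N),\qquad B_0=B+O(q_0),\qquad B_N\le B+Cq_N/n .$$

The weights in $G(y_+)$ are of order $1+|x_j-y_+|$. They are of order $X$ at the two ends, and their sum is of order $nX$.

At $r=1$ we have $B\le\theta q_1$, so $G(y_+)<0$. As $r\to0$, Eq. 6 gives $B_0\to(b/c-1)\pi_0(1-m)/n$. This far exceeds $q_N$, so $G(y_+)>0$. By continuity, $G(y_+)=0$ at some $r\in(0,1)$. At that value $B\asymp q_N/n$, with constants independent of $\delta$.

For small $\delta$, the coefficient $B_j-\kappa_jq_j$ is then positive for every $j<N$ and negative for $j=N$. By Descartes' rule, $G$ is positive below $y_+$ and negative above it. The rule is correct, which proves part (b). ∎

## 6. Conclusion

We have closed the loop between the influence that agents expect to have and the influence that their expectations create. For identical agents acting on one current Gaussian reading, with variance proportional to the size of the group, correct beliefs leave only a bounded expected number of cooperators. When cooperation is at least polynomially likely, the rule must be of the bandwagon or opportunistic kind singled out in [1]. The group then alternates between unanimous defection and rare periods of unanimous cooperation.

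The proof does not cover agents with memory, delayed readings or different rules. It also uses Gaussian tails, so we make no claim about the exact binomial readings.

Within these limits, a large group that cooperates because its members expect to be imitated is relying on a mistaken belief, however patient its members are. This lends support to the recommendation of Huberman and Glance that organizations be divided into small, well-informed units.
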